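\documentclass[aps,onecolumn,a4paper,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathbf e}
\newcommand{\n}{\mathbf n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{An aging focal weight gives a degree-independent threshold for cooperation on long-range lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under death-birth updating and weak selection, cooperation on a large regular graph needs a benefit-to-cost ratio above the degree $k$, and a constant weight on the focal player raises this requirement. Here we let the focal weight grow with the time since the player last changed strategy, equally for both strategies, until it saturates below one at a finite age. We prove that every such nonconstant schedule removes the dependence on $k$ on periodic lattices of any dimension with large round neighborhoods. The selection strength is small and fixed, the degree is then taken large, and the population larger still. In this regime there is a finite threshold $(b/c)^*$, given by a ratio of two integrals along a stationary interface. From random initial conditions, cooperators take over above the threshold and defectors below it. The threshold always exceeds $2$, and suitable schedules bring it arbitrarily close to $2$. With a constant weight, cooperation fails in the same regime at every fixed $b/c$. We extend the threshold to all symmetric two-player, two-strategy games, and its bounds to large Moore and von Neumann neighborhoods.
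\end{abstract}

\maketitle

\section{INTRODUCTION}

Cooperators in a structured population can protect themselves by forming clusters \cite{NM}. The best known quantitative form of this idea concerns death-birth updating under weak selection. On a large $k$-regular graph, paying a cost $c$ to give a benefit $b$ is favored when $b/c>k$ \cite{Ohtsuki}. This rule has been proved for lattices and finite regular graphs \cite{CDP,Chen} and extended to arbitrary graphs \cite{Allen}. It also shows a limit of network reciprocity: a player with a hundred neighbors must create a benefit a hundred times its cost.

Reluctance to change strategy is a natural candidate for relaxing this limit. Wang and Szolnoki \cite{WS} modeled it by giving the focal player a weight $w$ in the death-birth competition. On large transitive graphs they obtained the threshold
\begin{equation}\label{ws}
\frac{1+w}{1-w}\,k,
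\end{equation}
so inertia makes matters worse. The same holds in public goods games \cite{WS2}. Weights that differ between players can help on heterogeneous networks, but were reported not to help on regular ones \cite{XW}. Simulations at stronger selection, in contrast, often find that inertia or aging supports cooperation \cite{SPSS,EPL}. Reference~\cite{WS} closes with this conflict and attributes it to the strength of selection.

Another difference deserves attention. A constant weight only slows down neutral drift. A weight that grows while a player keeps its strategy changes neutral drift itself. In the voter model such aging drives the population toward the majority opinion \cite{STS,PKT,Baron}, and related memory effects produce surface tension \cite{DC}. Simulations have also shown that conformity and flat interfaces can help cooperators \cite{Pena,SP,Roca}. To our knowledge, no threshold has been proved for a spatial game with aging inertia.

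In this work, we determine that threshold on lattices with large neighborhoods, at small fixed selection strength. Any nonconstant, nondecreasing weight that saturates below one at a finite age replaces Eq.~\eqref{ws} by a number independent of $k$ (Theorem~\ref{main}). This number has an explicit upper bound that is also independent of the dimension. Its infimum over all schedules is exactly $2$, the classical value for the cycle (Theorem~\ref{bounds}). A strategy-neutral form of inertia can therefore lower the required benefit by an unbounded factor, without strong selection.

The interface and its linearization are treated as in the theory of nonlocal phase separation \cite{DOPT,DGP}. The passage from a spreading front to a particle system follows the block method \cite{DN,Neuhauser}. The usual comparison argument does not apply directly, because a cooperator also feeds its defecting neighbors and the process is not monotone. We overcome this in Lemma~\ref{barrier}.

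\section{MODEL}

\subsection{Lattices with large neighborhoods}

The $N=L^d$ players occupy the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, $d\ge1$. Two distinct players are neighbors if their Euclidean distance is at most $R$, so the degree $k$ is of order $R^d$. The same graph is used for interaction and dispersal. We write $Pf(x)$ for the average of $f$ over the neighbors of $x$.

\subsection{Playing games on the lattice}

Let $s_x=1$ for a cooperator and $s_x=0$ for a defector. The fraction of cooperating neighbors is $p=Ps$, and $q=1-p$. In the donation game with $b,c>0$, the payoff and the fitness are
\[
\pi_x=-cs_x+bp_x,\qquad F_x=1-\delta+\delta\pi_x,
\]
where $\delta>0$ is the selection strength.

\subsection{Updating strategies with an aging focal weight}

The \emph{age} $a_x$ is the time since $x$ last changed strategy. Copying a neighbor with the same strategy does not reset it. Initial ages are arbitrary. Each player revises at rate one, and then copies a given neighbor $y$ with probability
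\begin{equation}\label{rule}
\frac{(1-w(a_x))F_y/k}{w(a_x)F_x+(1-w(a_x))PF(x)}.
\end{equation}
Otherwise it keeps its strategy. For constant $w$ this is the rule of Ref.~\cite{WS}.

An \emph{aging schedule} is a right-continuous, nondecreasing, nonconstant function $w:[0,\infty)\to[0,1)$ that is constant from some age $a_0$ on. We put
\[
\lambda=1-w,\qquad \lambda_\infty=\lambda(a_0),\qquad \Lambda(a)=\int_0^a\lambda .
\]

A player feels the population only through its \emph{environment} $\e=(p,h,p_2)$, where $h=P(sp)$ and $p_2=Pp$. This vector lies in the compact set $\Omega=\{0\le h\le p,\ 0\le p_2-h\le q\}$. The cooperating and defecting neighbors contribute $A_C=(1-\delta-\delta c)p+\delta bh$ and $A_D=(1-\delta)q+\delta b(p_2-h)$ to $PF$. A revising defector and a revising cooperator therefore switch with probabilities
\[
r_0(a;\e)=\frac{\lambda A_C}{w(1-\delta+\delta bp)+\lambda(A_C+A_D)},\qquad
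r_1(a;\e)=\frac{\lambda A_D}{w(1-\delta-\delta c+\delta bp)+\lambda(A_C+A_D)}.
\]
For small $\delta$ these functions have two properties.
\begin{itemize}
\item[(P1)] They are nonincreasing in $a$, and $r_0(a;\e)+r_1(a';\e)\le1$ for all $a,a'$.
\item[(P2)] Uniformly in $a$ and $\e$,
\[
r_0=\lambda[p+\delta g_0+O(\delta^2p)],\qquad r_1=\lambda[q-\delta g_1+O(\delta^2q)],
\]
with $g_0=O(p)$ and $g_1=O(q)$. The functions $r_s$ and $g_s$ are uniformly Lipschitz in $\e$.
\end{itemize}
Explicitly,
\begin{equation}\label{g}
g_s=b\,[h-pp_2+w(p-s)(p_2-p)]-c\,|p-s|\,(1-\lambda|p-s|).
\end{equation}

\section{Theoretical analysis}

\subsection{The condition of cooperation success}

Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single cooperator and a single defector. We say that \emph{cooperation takes over} if there is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0)$ and $\epsilon>0$, all sufficiently large $R$ satisfy (a)--(c).
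\begin{itemize}
\item[(a)] Let $L\ge100R(\log R)^2$. From any state containing a ball of cooperators of radius $6R(\log R)^2$, cooperation fixes with probability at least $1-\epsilon$.
\item[(b)] There is $\gamma_R>0$, independent of $L$, such that $\rho_C\ge\gamma_R$ and $\rho_D\le e^{-\gamma_RN}$ for all large $L$. In particular, $\rho_C>1/N>\rho_D$ for all large $L$.
\item[(c)] If players initially cooperate independently with a fixed positive probability, cooperation fixes with probability tending to one as $L\to\infty$.
\end{itemize}
Takeover by defection is defined by exchanging the strategies.

Equation~\eqref{ws} was derived with $\delta\to0$ first. For a fair comparison, we check that constant weights also fail in the present order of limits.

\begin{proposition}\label{const}
Fix $b,c>0$ and a constant $w\in[0,1)$. For each sufficiently small $\delta>0$ there is $\alpha>0$ such that $\rho_C\le e^{-\alpha(N/2-2)}$ on every connected regular graph of degree $k\ge2b/c$.
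\end{proposition}

\begin{proof}
Let $Q=(bP-c)(1+w+\lambda P)$ and $Z=\sum_x|p_x-s_x|=2\langle s,(1-P)s\rangle$. Summing Eq.~\eqref{g} over the players shows that $\sum_xs_x$ has drift $\lambda\delta\langle s,(1-P)Qs\rangle+O(\delta^2Z)$. The drift of $\langle s,Qs\rangle$ is $-2\lambda\langle s,(1-P)Qs\rangle+\lambda Q_{xx}Z+O(\delta Z)$, where
\[
Q_{xx}=(1-w)b/k-(1+w)c\le-c/2 .
\]
Hence $\Psi=\sum_xs_x+\frac\delta2\langle s,Qs\rangle$ has drift at most $-\lambda c\delta Z/8$ for small $\delta$, uniformly in the graph. Its jumps have size at most $2$ and total rate at most $2Z$. So $e^{\alpha\Psi}$ is a supermartingale when $\alpha$ is a small multiple of $\delta$. Since $\Psi=(1+O(\delta))\sum_xs_x$, optional stopping gives the claim.
\end{proof}

\subsection{Application to the aging death-birth rule}

From now on $w$ is an aging schedule. Consider one player in a constant environment with $0<p<1$, first at $\delta=0$. It alternates between periods of defection and cooperation, of mean lengths $M(p)$ and $M(q)$, where $M(p)=\int_0^\infty e^{-p\Lambda(a)}da$. Its stationary probability of cooperating is
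\begin{equation}\label{Phi}
\Phi(p)=\frac{M(q)}{M(p)+M(q)}=\frac{p\,m(q)}{p\,m(q)+q\,m(p)},\qquad m(p):=pM(p).
\end{equation}
Integration by parts gives $m(p)=1/\lambda(0)+\int_{(0,a_0]}e^{-p\Lambda}\,d(1/\lambda)$. Thus $m$ is smooth and positive on $[0,1]$, with $m'<0$. It follows that $\Phi$ is smooth on $[0,1]$, with $\Phi'>0$ and $\Phi(1-p)=1-\Phi(p)$, and that
\begin{equation}\label{bistable}
\Phi(p)>p\ \text{ on }(\tfrac12,1),\qquad \Phi'(\tfrac12)>1,\qquad \Phi'(0)=\Phi'(1)=\lambda_\infty M(1)<1 .
\end{equation}
Aging thus amplifies the local majority, whereas a constant weight gives $\Phi(p)=p$. We measure the effect by the \emph{entrenchment}
\begin{equation}\label{E}
E=24\int_0^1(\Phi(p)-p)(p-\tfrac12)\,dp\in(0,1).
\end{equation}
The value $E=1$ would correspond to strict majority rule.

To include selection, put $W(a)=\int_0^a\lambda w$ and
\[
\mu(p)=\frac1{M(p)}\int_0^\infty\Lambda e^{-p\Lambda}da,\qquad
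\nu(p)=\frac1{M(p)}\int_0^\infty We^{-p\Lambda}da .
\]
Then $0\le\nu\le\mu=-M'/M$, the function $p\mu(p)$ is bounded, and $\Phi'=\Phi(1-\Phi)[\mu(p)+\mu(q)]$. With selection, the mean periods are $\int_0^\infty\exp(-\int_0^ar_s)\,da$. Differentiating them at $\delta=0$ with Eq.~\eqref{g}, we find that the stationary probability of cooperating has derivative
\begin{equation}\label{G}
G(\e)=b\,[\Phi'(p)(h-pp_2)+H(p)(p_2-p)]-c\,[\Phi'(p)pq+\Gamma(p)],
\end{equation}
where
\[
H=\Phi(1-\Phi)[p\nu(p)-q\nu(q)],\qquad \Gamma=\Phi(1-\Phi)[p^2\nu(p)+q^2\nu(q)].
\]
The function $G$ extends continuously to $\Omega$ and vanishes when $p\in\{0,1\}$.

Next we construct a flat interface. Let $j$ be the density of one coordinate of a uniform point in the unit ball of $\mathbb R^d$. It is even, bounded, supported in $[-1,1]$, positive near $0$, and nonincreasing on $[0,\infty)$. For odd $f$,
\begin{equation}\label{odd}
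j*f(z)=\int_0^\infty[j(z-y)-j(z+y)]f(y)\,dy,
\end{equation}
and the bracket is nonnegative when $z>0$.

\begin{lemma}\label{profile}
There is a unique nondecreasing function $\bar p$ with limits $0$ and $1$ such that
\[
\bar p=j*\bar u,\qquad \bar u:=\Phi(\bar p),\qquad \bar p(-z)=1-\bar p(z).
\]
Its derivative is bounded, continuous and strictly positive.
\end{lemma}

\begin{proof}
Start from $u_0=(1+\operatorname{sgn})/2$ and set $u_{n+1}=\Phi(j*u_n)$. Each $u_n$ is nondecreasing, and $u_n-\frac12$ is odd. By Eq.~\eqref{odd}, the sequence decreases on $z>0$, so it converges to a solution $\bar u$. Choose small $\theta,\epsilon>0$ with $\Phi(\frac12+y\cos\theta)\ge\frac12+y$ for $0\le y\le\epsilon$. Convolution with $j$ multiplies $\sin\theta z$ by a factor of at least $\cos\theta$. Induction with Eq.~\eqref{odd} therefore gives
\begin{equation}\label{sine}
\bar u(z)-\tfrac12\ge\epsilon\sin\theta z\qquad(z>0).
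\end{equation}
So $\bar u(+\infty)$ is a fixed point of $\Phi$ above $\frac12$, and equals $1$. Both $\bar p$ and $\bar u$ are Lipschitz, and $\bar p'=j*(\Phi'(\bar p)\bar p')$. Hence $\bar p'$ is continuous. Its zero set is open and closed, and thus empty.

Let $\bar p_a,\bar p_b$ be two solutions, and put $f_y=\bar p_a-\bar p_b(\cdot+y)$ for $y\ge0$. This function vanishes at $\pm\infty$ and equals $j*[\Phi(\bar p_a)-\Phi(\bar p_b(\cdot+y))]$. Since $\Phi'<1$ near $0$ and $1$, a positive maximum of $f_y$ can occur only in a fixed compact interval. So $f_y\le0$ on that interval implies $f_y\le0$ everywhere, and this holds for large $y$. Take the least such $y$. If $y>0$, then $f_y$ vanishes somewhere, hence everywhere by the same open-and-closed argument. This contradicts $f_y(0)<0$. Thus $\bar p_a\le\bar p_b$, and equality follows by symmetry.
\end{proof}

\subsection{Theoretical threshold for the donation game}

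At distance $zR$ from the interface, the environment is $\bar\e(z)=(\bar p,\,j*(\bar u\bar p),\,j*\bar p)(z)$. We weight the effect of selection by the translation mode $\bar p'$. By Eq.~\eqref{G},
\begin{equation}\label{force}
\int_{\mathbb R}\bar p'\,G(\bar\e)\,dz=b\cB-c\,\cC,
\end{equation}
where
\begin{subequations}\label{BC}
\begin{align}
\cB&=\int_{\mathbb R}\Big\{\bar u'\,[j*(\bar u\bar p)-\bar p\,(j*\bar p)]+\bar p'H(\bar p)\,[j*\bar p-\bar p]\Big\}\,dz,\\
\cC&=\int_0^1[\Phi'(p)\,p(1-p)+\Gamma(p)]\,dp .
\end{align}
\end{subequations}
These numbers depend on $w$ and $d$, but not on $k$.

\begin{theorem}\label{main}
For every $d\ge1$ and every aging schedule, $\cB>0$. Put $(b/c)^*=\cC/\cB$. Cooperation takes over if $b/c>(b/c)^*$, and defection takes over if $b/c<(b/c)^*$.
\end{theorem}

\begin{theorem}\label{bounds}
For every $d\ge1$ and every aging schedule,
\begin{equation}\label{window}
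2<\left(\frac bc\right)^*\le\frac4E .
\end{equation}
For the schedule with $w=0$ before age $a_0$ and $w=1/(1+e^{-a_0})$ from then on, $(b/c)^*\to2$ as $a_0\to\infty$, uniformly in $d$.
\end{theorem}

Moderate aging already gives a small threshold. For $w=0$ before age $4$ and $w=0.9$ afterwards, numerical integration of Eq.~\eqref{E} gives $E\approx0.56$, so the upper bound is about $7$. For the constant weight $0.9$, Eq.~\eqref{ws} gives $19k$.

\begin{proof}[Proof of Theorem~\ref{bounds} and of $\cB>0$]
Write $\tilde u=\bar u-\frac12$, $\tilde p=\bar p-\frac12$ and $\tilde p_2=j*\tilde p$. We first show that
\begin{equation}\label{shape}
\tilde p^{\,2}\le\tilde p_2\le\tilde p\qquad(z>0).
\end{equation}
The upper bound follows from $\tilde p\le\tilde u$ on $z>0$ and Eq.~\eqref{odd}. For the lower bound, Eq.~\eqref{odd} and $\tilde u\le\frac12$ give $\tilde p(z)\le\int_0^zj$. Keeping only $y>z$ in Eq.~\eqref{odd} gives $\tilde p_2(z)\ge\tilde p(z)\int_0^{2z}j$.

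Let $I=\int_0^1(\Phi-\frac12)(p-\frac12)\,dp=\frac1{12}+\frac E{24}$. Integration by parts yields
\[
\int_0^1\Phi'(p)(p-\tfrac12)^2dp=\tfrac14-2I,\qquad \int_0^1\Phi'(p)\,pq\,dp=2I .
\]
Moreover, $j*(\bar u\bar p)-\bar p\,(j*\bar p)=j*(\tilde u\tilde p)-\tilde p\tilde p_2$ and $\int\bar u'\,j*(\tilde u\tilde p)=\int\bar p'\tilde u\tilde p=I$. Therefore
\begin{equation}\label{BC2}
\cB=I-\int\bar p'\,[\Phi'\tilde p\tilde p_2+H(\tilde p-\tilde p_2)]\,dz,\qquad \cC=2I+\int_0^1\Gamma\,dp .
\end{equation}
Here $\Phi'$ and $H$ are evaluated at $\bar p$, and the integrand is even in $z$.

\emph{Upper bound.} The function $\mu$ is decreasing, since $-\mu'$ is a variance. The ratio $\nu/\mu\in[0,1]$ is the mean of the nondecreasing function $W/\Lambda$ under the density proportional to $\Lambda e^{-p\Lambda}$. Its derivative is $-\operatorname{Cov}(W/\Lambda,\Lambda)\le0$. So, for $p\ge\frac12$,
\[
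p\nu(p)-q\nu(q)\le\frac{\nu(q)}{\mu(q)}\,[p\mu(p)-q\mu(q)]\le(p-\tfrac12)[\mu(p)+\mu(q)].
\]
That is, $H\le(p-\frac12)\Phi'$. Equations~\eqref{shape} and \eqref{BC2} now give
\[
\cB\ge I-\int\bar p'\,\Phi'\tilde p^{\,2}dz=3I-\tfrac14=E/8>0 .
\]
Also, $\Phi'pq+\Gamma\le\Phi(1-\Phi)[p\mu(p)+q\mu(q)]\le\Phi'/2$, because $\nu\le\mu$ and $\mu$ is decreasing. Hence $\cC\le\frac12$ and $(b/c)^*\le4/E$.

\emph{Lower bound.} By Eq.~\eqref{BC2},
\[
\cC-2\cB=\int\bar p'\,[\Gamma+2\Phi'\tilde p\tilde p_2+2H(\tilde p-\tilde p_2)]\,dz .
\]
Let $z>0$ and $q=\frac12-\tilde p$. The terms containing $\mu(\bar p)$ or $\nu(\bar p)$ have a positive sum. Since $\mu(q)\ge\nu(q)$, the remaining terms are at least $\Phi(1-\Phi)\nu(q)$ times
\[
q^2+2\tilde p\tilde p_2-2q(\tilde p-\tilde p_2)=q^2-2q\tilde p+\tilde p_2\ge(q-\tilde p)^2 .
\]
Thus $\cC>2\cB$.

\emph{Sharpness.} For the stated schedule, $m(p)=1+e^{a_0q}$ and $p\nu(p)=e^{a_0q}/m(p)\le1$. As $a_0\to\infty$, Eq.~\eqref{Phi} gives $\Phi(p)\to1$ for $p>\frac12$, so $E\to1$. Also $\Gamma\le\Phi(1-\Phi)$, so $\int\Gamma\to0$ and $\cC\to\frac14$. Hence $\cC/\cB\le8\cC/E\to2$.
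\end{proof}

\section{From the interface to fixation}\label{proof}

We now prove the takeover statements of Theorem~\ref{main}. We show that cooperation takes over whenever (P1) and (P2) hold and $\int\bar p'G(\bar\e)>0$. The other half then follows by exchanging the names of the strategies. This exchange preserves (P1) and (P2), and replaces $G(\bar\e(z))$ by $-G(\bar\e(-z))$.

In this section lengths are measured in units of $R$. We set
\[
\ell=(\log R)^2,\qquad T=10\ell/\delta^2,
\]
and assume that the torus has side at least $100\ell$. We write $|x|$ for the distance from an arbitrary fixed center, and $B(r)=\{|x|\le r\}$. The letter $K$ denotes constants independent of $\delta,R,L$.

Each site carries an independent unit-intensity Poisson process of \emph{marks} $(t,\xi)\in\mathbb R\times[0,1]$. At a mark, a defector switches if $\xi<r_0$ and a cooperator switches if $\xi>1-r_1$. We call an event \emph{likely} if it depends only on the marks in $B(16\ell)\times[0,T]$, and if for fixed $\delta$ its probability tends to one as $R\to\infty$, uniformly in $L$ and the center.

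\subsection{One player in a prescribed environment}

Cap ages at $a_0$. Order the states from the oldest defector, through the youngest defector and the youngest cooperator, to the oldest cooperator. Suppose that a lower and an upper player use the same marks, with switching probabilities $r^-$ and $r^+$. Suppose that at each mark
\begin{equation}\label{compare}
r_0^-\le r_0\le r_0^+,\qquad r_1^+\le r_1\le r_1^-
\end{equation}
as functions of age, for some pair $r$ satisfying (P1). Then the order of the two players is preserved. Indeed, if both defect and the lower one switches, so does the upper one. The case of two cooperators is symmetric. If their strategies differ, they cannot both switch, and a single switch leads to age zero.

Now prescribe a deterministic path $\e(t)\in\Omega$. A mark with $\xi<r_0(a_0)$ or $\xi>1-r_1(a_0)$ forces the same strategy from every state. If no mark follows for a time $a_0$, the ages agree too. Since $r_0(a_0)+r_1(a_0)\ge\lambda_\infty/2$, the initial state is forgotten after a time $\tau$, except with probability $Ke^{-\gamma\tau}$ for a fixed $\gamma>0$. The player can therefore be started at time $-\infty$. Let $u(t)$ be its probability of cooperating at time $t$. This function is $1$-Lipschitz. We write
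\[
\cS f(t)=\int_0^\infty e^{-\tau}f(t-\tau)\,d\tau .
\]

\begin{lemma}\label{response}
Let $\e_*\in\Omega$ have first coordinate $p_*\in(0,1)$. Suppose that
\[
|p(t-\tau)-p_*-\delta\psi-\zeta(t-\tau)|\le K_0\delta^2\tau\qquad(\tau>0),
\]
where $\psi$ is a number with $|\psi|\le K_0$, and $0\le\zeta\le2$. Then
\begin{subequations}
\begin{align}
u(t)&\ge\Phi(p_*)+\lambda_\infty\cS\zeta(t)-K\delta,\label{ra}\\
|u(t)-\Phi(p_*)|&\le\omega\big(\delta+\cS\zeta(t)\big),\label{rb}\\
u(t)&\ge\Phi(p_*)+\delta[\Phi'(p_*)\psi+G(\e_*)]-\delta\,\omega\big(\delta+\cS|\e-\e_*|(t)\big).\label{rc}
\end{align}
\end{subequations}
Here $\omega$ is bounded and $\omega(0+)=0$. Both $K$ and $\omega$ depend only on $K_0$, the schedule and the payoffs.
\end{lemma}

\begin{proof}
Let $\phi_\tau(s,a)$ be the probability of cooperating at time $t$, given the state $(s,a)$ at time $t-\tau$. Put $\Delta_\tau(s,a)=|\phi_\tau(1-s,0)-\phi_\tau(s,a)|$. Order preservation shows that the cooperating state has the larger value. Considering the event that no mark occurs, and using forgetting, we get
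\[
e^{-\tau}\le\Delta_\tau\le Ke^{-\gamma\tau}.
\]
Let $\mathbb E_*$ average $(s,a)$ over the stationary law for $\delta=0$ and the constant environment $\e_*$. The quantity $\mathbb E_*\phi_\tau$ goes from $\Phi(p_*)$ at $\tau=0$ to $u(t)$ at $\tau=\infty$. By the backward equation and stationarity, its derivative involves only the difference between the two sets of switching rates. This gives Duhamel's formula
\begin{equation}\label{duhamel}
u(t)-\Phi(p_*)=\int_0^\infty\mathbb E_*\Big\{\lambda(a)\big[p(t-\tau)-p_*+\delta g_s(a;\e(t-\tau))+O(\delta^2)\big]\Delta_\tau(s,a)\Big\}\,d\tau .
\end{equation}
Equation~\eqref{ra} follows at once. Equation~\eqref{rb} follows after cutting the integral at a large fixed $\tau$.

Let $\Delta^*_\tau$ be $\Delta_\tau$ for $\delta=0$ and the environment $\e_*$. Coupling through the marks gives
\[
|\Delta_\tau-\Delta^*_\tau|\le K\int_0^\tau\big(\delta+|p(t-\tau')-p_*|\big)\,d\tau' .
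\]
Applying Eq.~\eqref{duhamel} to constant environments therefore shows that $\int\mathbb E_*[\lambda\Delta^*_\tau]\,d\tau=\Phi'(p_*)$ and $\int\mathbb E_*[\lambda g_s(a;\e_*)\Delta_\tau^*]\,d\tau=G(\e_*)$. To prove Eq.~\eqref{rc}, drop the nonnegative contribution of $\zeta$ from Eq.~\eqref{duhamel}. Every remaining term has a factor $\delta$. In these terms, replace $\e$ by $\e_*$ and $\Delta_\tau$ by $\Delta_\tau^*$. Cutting the integral at a large fixed $\tau$ bounds the error as claimed.
\end{proof}

\subsection{Local averages in the population}

Return to the population, and set $\e(x,t)=\e(x,0)$ for $t<0$. Let $u(x,t)$ be the function $u$ of the preceding subsection, computed for the realized path $\e(x,\cdot)$.

\begin{lemma}\label{lln}
For each small $\delta$ and each sufficiently large fixed $T_0$, there is a likely event on which, for every initial state,
\begin{equation}\label{closure}
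|p-Pu|\le\delta^2,\qquad|h-P(up)|\le\delta^2\qquad\text{on }B(15\ell)\times[T_0/2,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon$ be a small multiple of $\delta^2$, and suppose that $T_0\ge1$ and $e^{-\gamma T_0/2}\le\epsilon$. Choose $\theta\le\epsilon/T_0$ so that $T_0/(2\theta)$ is an integer. Cover $B(15\ell+5)$ by cubic cells of side $\theta$, and divide $[0,T]$ into slots of length $\theta$. Each cell has of order $(\theta R)^d$ sites. By Poisson tail bounds, it is likely that every cell receives in every slot at most $2\theta$ marks per site on average. For large $R$, the neighborhoods of two sites in one cell differ by a fraction at most $K\theta$. So $p$, and hence $\e$, oscillates by at most $K\theta$ on each cell and slot that we use.

Fix a cell and a grid time $t\ge T_0/2$. On $[t-T_0/2,t]$, the environments of all its sites lie within $K\theta$ of one step path $\e^\circ$ with values in a fixed finite $\theta$-net of $\Omega$. The number of such paths does not depend on $R$. The switching probabilities lie within $K_1\theta$ of those for $\e^\circ$, for a constant $K_1$.

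For each \emph{deterministic} $\e^\circ$ and each site $y$ of the cell, run two test players on $[t-T_0/2,t]$ with the marks of $y$. They start in the highest and the lowest state, and use $r_0(a;\e^\circ)\pm K_1\theta$ and $r_1(a;\e^\circ)\mp K_1\theta$. Call their final strategies $s_y^\pm$. These pairs are independent and identically distributed over $y$, and
\[
\mathbb E(s_y^+-s_y^-)\le Ke^{-\gamma T_0/2}+K_1\theta T_0\le K\epsilon .
\]
By Hoeffding's inequality, the cell averages of $s^\pm$ are within $\epsilon$ of their means, except with probability exponentially small in $R^d$. There are $O(\ell^{d+1})$ choices of cell, time and path, so it is likely that this holds for all of them.

For the path that approximates the realized environments, Eq.~\eqref{compare} gives both $s_y^-\le s_y(t)\le s_y^+$ and $\mathbb Es_y^-\le u(y,t)\le\mathbb Es_y^+$. Thus $s-u$ has cell averages of size at most $K\epsilon$. Between grid times these averages change by at most $K\theta$. Finally, $p-Pu=P(s-u)$ and $h-P(up)=P((s-u)p)$. A neighborhood is a union of cells up to a fraction $K\theta$, and $p$ is nearly constant on each cell. Both differences are therefore at most $K\epsilon\le\delta^2$ in absolute value.
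\end{proof}

\subsection{An expanding barrier}

\begin{lemma}\label{corrector}
Let $0<\kappa\le\int\bar p'G(\bar\e)$. There is a Lipschitz function $\psi$, with limit $-\kappa/(1-\Phi'(0))$ at both $\pm\infty$, such that
\begin{equation}\label{margin}
j*[\Phi'(\bar p)\psi+G(\bar\e)]\ge\psi+\kappa/2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $\mathcal Lf=j*(\Phi'(\bar p)f)$ is self-adjoint on $L^2(\Phi'(\bar p)\,dz)$. It differs from $f\mapsto\Phi'(0)\,j*f$ by a compact operator, since $\Phi'(\bar p)\to\Phi'(0)$ at $\pm\infty$. As $\Phi'(0)<1$, the operator $1-\mathcal L$ is Fredholm. Its kernel is spanned by $\bar p'$, because
\[
\langle f\bar p',(1-\mathcal L)(f\bar p')\rangle=\tfrac12\iint j(z-y)\,\bar u'(z)\bar u'(y)\,[f(z)-f(y)]^2\,dy\,dz .
\]
So its range consists of the square-integrable functions $f$ with $\int f\bar u'=0$.

Put $\kappa'=\kappa/(1-\Phi'(0))$ and $f=j*G(\bar\e)-\kappa+\kappa'(1-\mathcal L1)$. This function is continuous and vanishes at $\pm\infty$. It satisfies $\int f\bar u'=\int\bar p'G(\bar\e)-\kappa\ge0$. We can therefore choose a smooth, compactly supported $f_0\le f+\kappa/2$ with $\int f_0\bar u'=0$. Solve $\psi_0=\mathcal L\psi_0+f_0$ in $L^2$. A convolution of two $L^2$ functions is continuous and vanishes at infinity, so the same holds for $\psi_0$. Since $j$ has bounded variation, $\psi_0$ is Lipschitz. Take $\psi=\psi_0-\kappa'$.
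\end{proof}

Fix $\kappa$ and $\psi$, and take $T_0\ge a_0$ in Lemma~\ref{lln} with $e^{-T_0/2}\le\delta$. Define
\[
V=\bar p+\delta\psi,\qquad z(x,t)=3\ell+\delta^2t-|x| .
\]
For small $\delta$ we have $V\le1$, $V(-\infty)<0$ and $V(+\infty)=1-O(\delta)$.

If $f$ is continuous with finite limits at $\pm\infty$, then
\begin{equation}\label{riemann}
\sup_{x,\ t\ge0}\big|P[f(z(\cdot,t))](x)-(j*f)(z(x,t))\big|\to0\qquad(R\to\infty).
\end{equation}
For $|x|\ge\ell$, this follows from $|x+y|=|x|+y\cdot x/|x|+O(1/\ell)$ and convergence of Riemann sums. For $|x|\le\ell$, both terms tend to $f(+\infty)$. We take $R$ so large that the error in Eq.~\eqref{riemann} is at most $\delta^2$ for the finitely many functions used below.

\begin{lemma}\label{barrier}
Let $\delta$ be small and then $R$ large. Suppose that Eq.~\eqref{closure} holds and that $B(4\ell)$ contains no defector during $[0,T_0]$. Then $p(x,t)\ge V(z(x,t))$ for all $x$ and all $t\le T$.
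\end{lemma}

\begin{proof}
Put $\zeta=p-V(z)$. For $t\le T_0$ we have $\zeta\ge0$, since $p=1$ on $B(4\ell-1)$ and $V(z)<0$ elsewhere. Suppose that the claim fails, and let $t\ge T_0$ be the infimum of the times of failure. Then $\zeta\ge0$ before $t$, and $\zeta(x,t)\le0$ for some $x$ by right-continuity. Here $V(z(x,t))\ge0$, so $|x|\le14\ell$. Lemma~\ref{response} applies at every $(y,t')$ with $t'\le t$, with $\e_*$ and $\psi$ taken from the interface at $z(y,t')$.

\emph{Step 1: near the contact point, $\zeta$ is small on average.} Average Eq.~\eqref{ra} over a neighborhood, and use Eqs.~\eqref{closure} and \eqref{riemann}. This gives
\[
\zeta\ge\lambda_\infty P\cS\zeta-K\delta\qquad\text{on }B(15\ell)\times[T_0/2,t].
\]
First evaluate this inequality at $(x,t)$. Then apply $P\cS$ to it, noting that the times before $T_0/2$ have weight at most $\delta$. We obtain
\begin{equation}\label{contact}
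P\cS\zeta(x,t)\le K\delta,\qquad P^2\cS^2\zeta(x,t)\le K\delta .
\end{equation}

\emph{Step 2: the environment is close to that of the interface.} Choose a uniform neighbor $y$ of $x$, a uniform neighbor $y'$ of $y$, and an independent exponential time $\tau$ of mean one. By Eq.~\eqref{contact}, the nonnegative variables
\[
\zeta(y,t-\tau),\qquad\tau\zeta(y',t-\tau),\qquad\cS\zeta(y',t-\tau)
\]
have means at most $K\delta$. Using Eq.~\eqref{rb} for the last one, we see that
\[
p(y,t-\tau)-\bar p(z(y,t)),\qquad p(y',t-\tau)-\bar p(z(y',t)),\qquad u(y',t-\tau)-\bar u(z(y',t))
\]
tend to zero in probability as $\delta\to0$. The convergence is uniform in the realization and in the admissible $R$. Average over $y'$, using $p_2=Pp$ and Eqs.~\eqref{closure} and \eqref{riemann}. Since all variables are bounded, the mean of $|\e(y,t-\tau)-\bar\e(z(y,t))|$ tends to zero.

\emph{Step 3: selection rules out the contact.} By Step 2, the error term in Eq.~\eqref{rc} is $o(\delta)$ after averaging over the neighbors of $x$. With $z=z(x,t)$, Eqs.~\eqref{closure}, \eqref{riemann} and \eqref{margin} give
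\[
p(x,t)\ge\bar p(z)+\delta\,j*[\Phi'(\bar p)\psi+G(\bar\e)](z)-o(\delta)\ge V(z)+\delta\kappa/2-o(\delta).
\]
For small $\delta$ this contradicts $\zeta(x,t)\le0$.
\end{proof}

\subsection{Removing the last defectors}

\begin{lemma}\label{clean}
For each small $\delta$ there is a likely event with the following property. If all players in $B(5\ell)$ cooperate at time $0$, then all players in $B(\ell+\delta^2t)$ cooperate at every time $t\in[0,T]$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{bistable}, we can fix small $\eta,\alpha\in(0,1)$ with $\alpha<(1-\eta)^2\lambda_\infty$ and
\[
\vartheta:=(1+\eta)\big(\lambda_\infty e^\alpha+\eta a_0e^{\alpha a_0}\big)\int_0^\infty e^{\alpha a-(1-\eta)^2\Lambda(a)}\,da<1 .
\]
Take $\delta$ so small that $r_0\ge(1-\eta)\lambda p$, $r_1\le(1+\eta)\lambda q$ and $V(+\infty)>1-\eta$. Let
\[
\cW=\{(x,t):T_0<t\le T,\ |x|\le2\ell+\delta^2t\}.
\]

Run an auxiliary population with the same marks. It starts with cooperators of age zero in $B(5\ell)$ and oldest defectors elsewhere, and it is frozen outside $B(16\ell)$. Its switching probabilities are $(1-\eta)\lambda(1-\hat q)$ for defectors and $\min\{1,(1+\eta)\lambda\hat q\}$ for cooperators. Here $\hat q$ is its own fraction of defecting neighbors, replaced on $\cW$ by the minimum of that fraction and $\eta$. By Eq.~\eqref{compare}, the true population stays above the auxiliary one as long as the true $q$ is at most $\eta$ on $\cW$.

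Let $f(x,t)$ be the probability that the auxiliary player at $x$ defects. Let $\beta(x,t)$ be its expected rate of switching to defection. We have $\partial_tf\le\beta\le2Pf$ and $Pe^{|\cdot|}\le e^{1+|\cdot|}$, so
\begin{equation}\label{speed}
f(x,t)\le e^{|x|-5\ell+6t}.
\end{equation}
A cooperator younger than $a_0$ at a time $t>T_0$ must have switched during the last $a_0$ units of time. On $\cW$, therefore,
\begin{equation}\label{birth}
\beta(x,t)\le(1+\eta)\Big[\lambda_\infty Pf(x,t)+\eta\int_{t-a_0}^tf(x,t')\,dt'\Big].
\end{equation}
Let $t_x$ be the time at which $x$ enters $\cW$. Decomposing according to the last switch to defection gives, on $\cW$,
\begin{equation}\label{renewal}
f(x,t)\le f(x,t_x)e^{-(1-\eta)^2\lambda_\infty(t-t_x)}+\int_{t_x}^t\beta(x,t')\,e^{-(1-\eta)^2\Lambda(t-t')}dt' .
\end{equation}
Put $\phi(x,t)=e^{\alpha(|x|-2\ell-\delta^2t)}$. For large $R$, Eq.~\eqref{speed} and $f\le1$ imply $f\le\phi$ outside $\cW$ and at the entry times. Let $A$ be the larger of $1$ and $\sup_{x,\,0\le t\le T}f/\phi$, which is finite. Equations~\eqref{birth} and \eqref{renewal} give $A\le1+\vartheta A$. Hence $f\le\phi/(1-\vartheta)$.

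Consider the sets $B(4\ell)\times[0,T_0]$ and $\{|x|\le\ell+\delta^2t,\ 0\le t\le T\}$. An auxiliary defector in one of them either was a defector when its site entered the set, or switched afterwards. By the bounds on $f$ and by $\beta\le2Pf$, the expected number of such events is $O\big((R\ell)^dTe^{-\alpha\ell}\big)$ for fixed $\delta$. This tends to zero, so it is likely that neither set contains an auxiliary defector.

Intersect this event with that of Lemma~\ref{lln}. The comparison holds unconditionally up to $T_0$, so Lemma~\ref{barrier} applies. On $\cW$ we have $z\ge\ell$, and hence $q\le1-V(z)\le\eta$. The comparison therefore holds up to $T$, which proves the lemma.
\end{proof}

\subsection{Fixation}

Partition the torus into equal cubic blocks of diameter between $\ell/2$ and $\ell$. Call two blocks \emph{adjacent} if their centers are within $6\ell$. Let $J=J(d)$ bound the number of centers within $32\ell$ of a given center, including itself. Let $X_n$ be the set of blocks whose center has only cooperators within distance $5\ell$ at time $nT$. Let $\partial X_n$ consist of the blocks in $X_n$ that are adjacent to a block outside $X_n$.

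During the period $[nT,(n+1)T]$, call a block \emph{good} if the event of Lemma~\ref{clean} occurs around its center, and \emph{bad} otherwise. A good block in $X_n$ contains no defector during the period. Moreover, it belongs to $X_{n+1}$ together with all adjacent blocks, since $\ell+\delta^2T=11\ell$. Blocks with centers more than $32\ell$ apart use disjoint marks. So, given the past, any $i$ specified blocks are all bad with probability at most $\epsilon_R^{\,i/J}$, where $\epsilon_R\to0$.

Let $U$ be the union of the connected components of bad blocks that meet $\partial X_n$. We claim that $X_n\setminus X_{n+1}\subset U$. A block in this difference is bad, and it or an adjacent block contains a defector at the end of the period. A player can become a defector only if it has a defecting neighbor. Tracing that defector backwards thus gives a path of adjacent blocks, each visited by a defector during the period, which ends outside $X_n$. Stop the path just before it first leaves $X_n$. All its blocks are then bad, and the last one lies in $\partial X_n$. This proves the claim.

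Every good block in $\partial X_n$ adds a new block, and each new block is counted at most $J$ times. Therefore
\[
|X_{n+1}|-|X_n|\ge|\partial X_n|/J-2|U| .
\]
At most $J^{2i}$ connected sets of $i$ blocks contain a given block. For any fixed $\alpha>0$ and all large $R$, it follows that
\[
\mathbb E\big[e^{2\alpha|U|}\,\big|\,\text{past}\big]\le\Big[1+\sum_{i\ge1}\big(J^2e^{2\alpha}\epsilon_R^{1/J}\big)^i\Big]^{|\partial X_n|}\le e^{\alpha|\partial X_n|/J}.
\]
Thus $e^{-\alpha|X_n|}$ is a supermartingale. From every state, a homogeneous state is reached in unit time with probability bounded below, so one strategy eventually fixes. If defection fixes, $X_n$ is eventually empty. Hence
\begin{equation}\label{final}
\mathbb P(\text{defection fixes})\le e^{-\alpha|X_0|}.
\end{equation}

In case (a) we have $|X_0|\ge1$, and we choose $e^{-\alpha}\le\epsilon$. In case (c), $|X_0|\to\infty$ in probability. With a single defector, all but boundedly many blocks belong to $X_0$, which gives the bound on $\rho_D$. Finally, a single cooperator fills the ball of radius $6\ell$ around it in unit time if it receives no mark and every other site of the ball receives exactly one, in a suitable order and with $\xi<\lambda_\infty/(2k)$. This event has positive probability independent of $L$, so (a) gives the bound on $\rho_C$. The proof of Theorem~\ref{main} is complete. \hfill$\square$

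\section{Extension to different graphs and games}

First, we replace the round neighborhood by $R\mathcal N$, where $\mathcal N$ is a centrally symmetric convex body in the unit ball. This includes the Moore and von Neumann neighborhoods of large range. For a unit vector $\n$, let $j_\n$ be the density of the $\n$-coordinate of a uniform point in $\mathcal N$. By the Brunn--Minkowski inequality, it is even and nonincreasing on $[0,\infty)$. So Lemma~\ref{profile} and the proof of Theorem~\ref{bounds} apply, and Eq.~\eqref{BC} defines a directional threshold $(b/c)^*_\n$.

\begin{theorem}\label{convex}
For every such $\mathcal N$ and every aging schedule, cooperation takes over if $b/c>\max_\n(b/c)_\n^*$, and defection takes over if $b/c<\min_\n(b/c)^*_\n$. Both numbers lie in $(2,4/E]$, and both tend to $2$ along the schedules of Theorem~\ref{bounds}.
\end{theorem}

\begin{proof}
The densities $j_\n$ are uniformly bounded and depend continuously on $\n$ in $L^1$. The profiles $\bar p_\n$ are therefore uniformly Lipschitz, and Eq.~\eqref{sine} holds with the same constants for all $\n$. As $\n'\to\n$, every limit point of $\bar p_{\n'}$ is a nonconstant monotone solution for $j_\n$. It equals $\bar p_\n$ by uniqueness. Monotonicity makes the convergence uniform. Thus $\bar\e_\n$ is continuous in $\n$ in the supremum norm, and $(b/c)^*_\n$ is continuous.

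Suppose that $b/c$ exceeds the maximum. Then one $\kappa>0$ is admissible in Lemma~\ref{corrector} for all directions. A function $\psi$ for one direction satisfies Eq.~\eqref{margin} for nearby directions, with $\kappa/4$ in place of $\kappa/2$. A finite partition of unity gives a continuous family $\psi_\n$ that satisfies this inequality, is uniformly Lipschitz, and has a common limit at $\pm\infty$.

At the site $x$, use the profile and the function $\psi_\n$ for $\n=x/|x|$, choosing any direction at the center. Equation~\eqref{riemann} holds with $j_\n$. Indeed, for $|x|\ge\ell$ the direction varies by $O(1/\ell)$ over a neighborhood, and for $|x|\le\ell$ only the common limits at $+\infty$ matter. The rest of Sec.~\ref{proof} is unchanged. Exchanging the strategies gives the statement for defection.
\end{proof}

Second, we return to round neighborhoods and consider a general symmetric two-player game. Let $\Pi_{XY}$ be the payoff of strategy $X$ against $Y$. The condition then takes the form of the structure coefficient theorem \cite{Tarnita}.

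\begin{theorem}\label{games}
For an aging schedule, put $\sigma=(\cC+\cB)/(\cC-\cB)$. Then $(4+E)/(4-E)\le\sigma<3$. Cooperation takes over if
\[
\sigma\Pi_{CC}+\Pi_{CD}>\Pi_{DC}+\sigma\Pi_{DD},
\]
and defection takes over if the reverse strict inequality holds.
\end{theorem}

\begin{proof}
The neighbors now contribute
\[
A_C=(1-\delta)p+\delta[\Pi_{CC}h+\Pi_{CD}(p-h)],\qquad
A_D=(1-\delta)q+\delta[\Pi_{DC}(p_2-h)+\Pi_{DD}(q-p_2+h)].
\]
Properties (P1) and (P2) still hold. Since $g_0=O(p)$ and $g_1=O(q)$, we have $G=O(\Phi(1-\Phi))$, so $G$ is again continuous on $\Omega$ and vanishes when $p\in\{0,1\}$. By Sec.~\ref{proof}, the sign of $\int\bar p'G(\bar\e)$ decides the outcome. This integral is linear in $\Pi$ and changes sign when the strategies are exchanged. It is therefore a linear combination of $\Pi_{CC}-\Pi_{DD}$ and $\Pi_{DC}-\Pi_{CD}$. Equation~\eqref{force} identifies it as
\[
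\tfrac12(\cC+\cB)(\Pi_{CC}-\Pi_{DD})-\tfrac12(\cC-\cB)(\Pi_{DC}-\Pi_{CD}).
\]
The bounds on $\sigma$ follow from Eq.~\eqref{window}.
\end{proof}

\section{Conclusion}

We have shown that, on long-range lattices at small fixed selection strength, the effect of a focal weight depends on whether it grows with age. A constant weight leaves cooperators with an assortment of order $1/k$, and no fixed benefit suffices once the degree is large. An aging weight creates interfaces whose width is comparable to the interaction range. Across such an interface, the benefits received by cooperators and defectors differ by an amount that does not shrink with $k$. The threshold is then finite, and the best schedules approach the rule $b/c>2$. Inertia can thus support cooperation without strong selection, which gives another explanation for the contrasting findings discussed in Ref.~\cite{WS}.

The order of limits is part of the result. We have not estimated how large $R$ must be for a given $\delta$, and we do not treat $\delta\to0$ on a fixed lattice. Our lower bound on $\rho_C$ is independent of $N$ but very small, since it requires the chance formation of a large cluster. It remains open whether the same threshold appears when the limits are exchanged, and which networks without a spatial embedding benefit from aging.

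\begin{thebibliography}{99}
\bibitem{NM} M. A. Nowak and R. M. May, Nature \textbf{359}, 826 (1992).
\bibitem{Ohtsuki} H. Ohtsuki, C. Hauert, E. Lieberman, and M. A. Nowak, Nature \textbf{441}, 502 (2006).
\bibitem{CDP} J. T. Cox, R. Durrett, and E. A. Perkins, \emph{Voter model perturbations and reaction diffusion equations}, Ast\'erisque \textbf{349} (2013).
\bibitem{Chen} Y.-T. Chen, Ann. Appl. Probab. \textbf{23}, 637 (2013).
\bibitem{Allen} B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, and M. A. Nowak, Nature \textbf{544}, 227 (2017).
\bibitem{WS} C. Wang and A. Szolnoki, \emph{Evolution of cooperation under a generalized death-birth process}, arXiv:2301.10205 (2023).
\bibitem{WS2} C. Wang and A. Szolnoki, \emph{Inertia in spatial public goods games under weak selection}, arXiv:2302.10029 (2023).
\bibitem{XW} X. Wang, \emph{Dynamical heterogeneity reverses structural suppression of cooperation}, arXiv:2604.19436 (2026).
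\bibitem{SPSS} A. Szolnoki, M. Perc, G. Szab\'o, and H.-U. Stark, Phys. Rev. E \textbf{80}, 021901 (2009).
\bibitem{EPL} \emph{Behavior inertia of individuals promotes cooperation in spatial prisoner's dilemma game}, EPL \textbf{132}, 38002 (2020).
\bibitem{STS} H.-U. Stark, C. J. Tessone, and F. Schweitzer, Phys. Rev. Lett. \textbf{101}, 018701 (2008).
\bibitem{PKT} A. F. Peralta, N. Khalil, and R. Toral, \emph{Ordering dynamics in the voter model with aging}, arXiv:1904.07128 (2019).
\bibitem{Baron} J. W. Baron, A. F. Peralta, T. Galla, and R. Toral, \emph{Analytical and numerical treatment of continuous ageing in the voter model}, arXiv:2208.04264 (2022).
\bibitem{DC} L. Dall'Asta and C. Castellano, EPL \textbf{77}, 60005 (2007).
\bibitem{Pena} J. Pe\~na, H. Volken, E. Pestelacci, and M. Tomassini, \emph{Conformity hinders the evolution of cooperation on scale-free networks}, arXiv:0906.2046 (2009).
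\bibitem{SP} A. Szolnoki and M. Perc, \emph{Conformity enhances network reciprocity in evolutionary social dilemmas}, arXiv:1412.4113 (2014).
\bibitem{Roca} C. P. Roca, J. A. Cuesta, and A. S\'anchez, \emph{Effect of spatial structure on the evolution of cooperation}, arXiv:0806.1649 (2008).
\bibitem{DOPT} A. De Masi, E. Orlandi, E. Presutti, and L. Triolo, Proc. R. Soc. Edinburgh A \textbf{124}, 1013 (1994).
\bibitem{DGP} A. De Masi, T. Gobron, and E. Presutti, Arch. Ration. Mech. Anal. \textbf{132}, 143 (1995).
\bibitem{DN} R. Durrett and C. Neuhauser, Ann. Probab. \textbf{22}, 289 (1994).
\bibitem{Neuhauser} C. Neuhauser, Stochastic Process. Appl. \textbf{53}, 193 (1994).
\bibitem{Tarnita} C. E. Tarnita, H. Ohtsuki, T. Antal, F. Fu, and M. A. Nowak, J. Theor. Biol. \textbf{259}, 570 (2009).
\end{thebibliography}

\end{document}
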